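# A Short Proof of Winner-Take-All Learning in Projective Clustering Networks with Adaptive Delay

Claude

*Autonomous unpublished manuscript*

Wu, Zivari-Piran, Hunter, and Milton (2011) gave conditions under which a projective clustering network with adaptive transmission delays selects one cluster neuron, keeps all its similarity measures fixed, and learns explicit limiting weights. We give a short proof of their theorem, based on one linear estimate for silent neurons and one invariant rectangle for each matched connection. The result holds under their inequalities on the weights and thresholds, one of which we weaken. As in the original proof, the input layer, the delays, and the bottom-up weights must relax sufficiently fast. We specify how these time scales are to be related and show by examples that they cannot be made small independently of one another.

## 1 Introduction

A network that learns while it classifies changes the evidence on which its own decision rests. Once a neuron responds to a pattern, its weights begin to move, and so does the input that made it respond. Why should the decision survive? Stability of this kind is a central concern of adaptive resonance theory (ART; Carpenter & Grossberg, 1987).

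Cao and Wu (2002, 2004) developed a projective version of this theory, PART, to find clusters in low-dimensional subspaces of high-dimensional data. Wu, Zivari-Piran, Hunter, and Milton (2011) then introduced PART-D, in which the subspace is selected by adaptive delays and the signal loss that accompanies them (see also Gan, Yin, Wang, & Wu, 2013). Their main theorem describes an entire learning trial of this discontinuous system with state-dependent delays. Their proof, the only one known to us, has five lemmas. It compares the candidate neuron with each rival in three cases, according to how the two trajectories are ordered. A six-step argument by contradiction then controls the activations, the weights, and the similarity measures together.

Here we separate these questions by means of two observations. First, a neuron that has not fired stays close to the solution of a scalar linear equation, and the delay transient contributes to the error only through its integral. This one estimate both identifies the winner and keeps its rivals silent afterward, whether or not trajectories cross. Second, the two weights of each initially matched connection stay in a fixed rectangle, whatever the rest of the network does. The lower bound on the winner's input is therefore available before the competition is studied.

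The tools are classical. Proving invariance by inspecting a vector field on a boundary goes back to Nagumo (1942), and Meyer-Baese, Pilyugin, and Chen (2003) applied flow invariance to competitive networks with different time scales. We also retain three elementary ideas from lemma 4 of Wu et al. (2011): the signs of derivatives at the thresholds (their steps 1 and 3), the distinction between large and small initial weights (steps 4 and 6), and the rapid decay of a mismatched weight (step 5). Everything we use is proved below.

Section 2 recalls the architecture, and section 3 gives the equations. In section 4 we state the results and prove the main theorem. The companion theorem on fast learning follows in section 5, and section 6 concludes. The appendixes verify that the solution exists and give the examples on time scales.

## 2 Adaptive Resonant Networks

An ART network has an input layer and a layer of competing cluster neurons. Bottom-up weights determine the excitation of each cluster neuron, and top-down weights store its template. Only an active cluster neuron learns.

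In PART, an input component is blocked unless it is close to the corresponding template component and its bottom-up weight is large enough. In PART-D, a component that fails this test is delayed and arrives attenuated. A cluster neuron is reset if too few components pass the test. We will show that the outcome of each test is constant during a trial, so a neuron that is not reset initially is never reset. We therefore consider only the differential equations for committed cluster neurons.

## 3 The PART-D Equations

Let $i\in\Lambda_p=\{1,\dots,m\}$ index the input neurons and $j\in\Lambda_c=\{1,\dots,n\}$ the cluster neurons. A constant input $I_i$ is switched on at time $-1$, with $\epsilon_p\dot x_i=-x_i+I_i$ and $x_i(-1)=0$. The signal sent by input neuron $i$, and the signal that cluster neuron $j$ receives from it, are

$$
u_i(t)=f_p(x_i(t))=f_p\big(I_i[1-e^{-(t+1)/\epsilon_p}]\big),\qquad
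v_{ij}(t)=u_i(t-\tau_{ij}(t))\,e^{-\alpha\tau_{ij}(t)}.
$$

For $t\ge0$, the activations $y_j$, delays $\tau_{ij}$, templates $w_{ji}$, and bottom-up weights $z_{ij}$ satisfy

$$
\epsilon_c\dot y_j=-y_j+(1-y_j)[f_c(y_j)+T_j]-c_jy_j, \tag{3.1}
$$

$$
\beta\dot\tau_{ij}=-\tau_{ij}+E(1-h_{ij}), \tag{3.2}
$$

$$
\gamma\dot w_{ji}=f_c(y_j)\,[v_{ij}-w_{ji}], \tag{3.3}
$$

$$
\delta\dot z_{ij}=f_c(y_j)\Big[(1-z_{ij})h_{ij}L-z_{ij}(1-h_{ij})-z_{ij}\sum_{k\ne i}h_{kj}\Big]. \tag{3.4}
$$

The excitation, inhibition, and similarity measure are

$$
T_j=D\sum_i z_{ij}v_{ij},\qquad
c_j=C\sum_{k\ne j}f_c(y_k),\qquad
h_{ij}=\mathbf 1\{|u_i-w_{ji}|\le\sigma\}\,\mathbf 1\{z_{ij}\ge\theta\}. \tag{3.5}
$$

Equation 3.1 incorporates the choice $A=1$, $B=0$ of Wu et al. (2011). Initially $y_j(0)=\tau_{ij}(0)=0$ and $z_{ij}(0)\ge0$.

The original analysis uses the equations at the switching instants themselves. Accordingly, a *solution* is a locally Lipschitz function on $[0,\infty)$ whose right derivative satisfies the equations at every $t\ge0$. Along any solution, equations 3.2 and 3.4 are linear in $\tau_{ij}$ and $z_{ij}$, and they give $0\le\tau_{ij}\le E$ and $z_{ij}\ge0$.

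## 4 Performance of the Network

The standing assumptions are:

H1: The constants $C,D,L,\alpha,\gamma,\sigma,\theta,\epsilon_p,\epsilon_c,\beta,\delta$ are positive, and $0<E<1$.

H2: $f_p$ is continuous and nondecreasing.

H3: $f_c(y)=\mathbf 1\{y\ge\eta_c\}$, with $0<\eta_c<1$.

We call everything other than the four time constants $\epsilon_p,\epsilon_c,\beta,\delta$ the *data*. This includes the input and the initial weights.

The signal $u_i(t)$ is a monotone function of the single variable $s=(t+1)/\epsilon_p$. Hence the inequality $|u_i-w_{ji}(0)|\le\sigma$ either holds for all large $s$ or fails for all large $s$. So there is $\epsilon_1>0$ such that, for every $i$ and $j$,

$$
\mathbf 1\{|u_i(t)-w_{ji}(0)|\le\sigma\}\ \text{ is the same for all } t\ge0 \text{ and } \epsilon_p\le\epsilon_1. \tag{4.1}
$$

We always take $\epsilon_p\le\epsilon_1$. Then $h_{ij}(0)$ depends only on the data, as do

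$$
a_i=f_p(I_i),\qquad \tau_{ij}^*=E[1-h_{ij}(0)],\qquad T_j^*=D\sum_i z_{ij}(0)\,a_i\,e^{-\alpha\tau_{ij}^*}.
$$

**Theorem 1.** *Suppose that $J\in\Lambda_c$ and $T_{\min}>0$ satisfy, with $M=\sum_i z_{iJ}(0)a_i$,*

$$
\frac{L}{L+m-1}>\theta,\qquad \frac{DL\,a_i}{L+m-1}>T_{\min}\quad(i\in\Lambda_p),\qquad T_J^*>T_{\min}+DMe^{-\alpha E}, \tag{4.2}
$$

$$
\eta_c<\min\Big\{\frac{T_J^*}{1+T_J^*},\ \frac{1+T_{\min}}{2+T_{\min}}\Big\}, \tag{4.3}
$$

$$
T_j^*<T_J^*\quad\text{and}\quad \frac{T_j^*}{1+T_j^*+C}<\eta_c\qquad(j\ne J). \tag{4.4}
$$

*Then there are positive constants $\epsilon_0,\kappa,s_*$ and a positive function $\delta_0$, determined by the data, such that whenever*

$$
\epsilon_p\le\epsilon_0,\qquad \beta\le\kappa\epsilon_c,\qquad \delta<\delta_0(\epsilon_p,\epsilon_c), \tag{4.5}
$$

*every solution has the following properties:*

*i. Inhibition of noncandidate neurons: $y_j(t)<\eta_c$, and so $f_c(y_j(t))=0$, for all $j\ne J$ and $t\ge0$.*

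*ii. Sustained excitation of the candidate: For some $\Gamma\in(0,s_*\epsilon_c]$, we have $y_J<\eta_c$ on $[0,\Gamma)$ and $y_J\ge\eta_c$ on $[\Gamma,\infty)$. Thus $f_c(y_J(t))=\mathbf 1\{t\ge\Gamma\}$.*

*iii. Invariance of similarity: $h_{ij}(t)=h_{ij}(0)$ for all $i$, $j$, and $t\ge0$.*

*iv. Learning at infinity: The weights of every neuron $j\ne J$ are constant. With $l_i=\#\{k\ne i:h_{kJ}(0)=1\}$,*

$$
\lim_{t\to\infty}z_{iJ}(t)=\frac{L\,h_{iJ}(0)}{L+l_i},\qquad \lim_{t\to\infty}w_{Ji}(t)=a_ie^{-\alpha\tau_{iJ}^*}.
$$

*Parts i and ii hold without the restriction on $\delta$.*

**Theorem 2.** *In the setting of theorem 1, assume also that $\epsilon_c\le1/(2s_*)$. Then we have:*

*v. Fast excitation: $0<\Gamma\le1/2$.*

*vi. Fast learning: $z_{iJ}(1)\to Lh_{iJ}(0)/(L+l_i)$ as $\delta\to0$. As $\epsilon_p,\epsilon_c\to0$ subject to condition 4.5,*

$$
w_{Ji}(1)\to(1-q)w_{Ji}(0)+q\,a_ie^{-\alpha\tau_{iJ}^*},\qquad q=1-e^{-1/\gamma}.
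$$

*vii. Convergence of the projective subspace: The set $D_j(t)=\{i:z_{ij}(t)\ge\theta\}$ is constant for $j\ne J$ and nonincreasing for $j=J$. If $\delta$ is sufficiently small, then $D_J(t)=D_J(1)$ for all $t\ge1$.*

The hypotheses of Wu et al. (2011) imply ours. They take $f_p$ to be Lipschitz, and in condition 4.4 they use the larger fraction $(1+T_j^*)/(2+T_j^*+C)$.

Condition 4.5 makes their phrase "sufficiently small" precise. Their theorem 1 names only $\epsilon_p,\epsilon_c,\delta$, while their lemmas 3 to 5 also require $\beta$ to be small. Here either $\epsilon_c$ or $\beta$ may be prescribed arbitrarily and the other chosen to fit. Appendix B shows that, even under the original hypotheses, one can drop neither the bound on $\beta/\epsilon_c$ nor the dependence of $\delta_0$ on $\epsilon_p$. Similarly, the limit $\epsilon_c\to0$ in part vi is absent from their statement but is used in their proof.

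**4.1 Proof of Theorem 1.** Put

$$
\mu=\max_i\,\sup_{t\ge-E}|u_i(t)-a_i|.
$$

Since $E<1$ and $f_p$ is continuous, $\mu\to0$ as $\epsilon_p\to0$. We will impose finitely many upper bounds on $\mu$, each depending only on the data, and these determine $\epsilon_0\le\epsilon_1$. Condition 4.2 gives $a_i>0$, so we may begin by requiring $\mu<\sigma/2$ and $\mu<\min_i a_i$. Then $0\le v_{ij}\le2a_i$ and $T_j\ge0$.

**Lemma 1.** *Linear behavior of a silent neuron: Given a solution, define $Y_j$ by*

$$
\epsilon_c\dot Y_j=T_j^*-[1+T_j^*+c_j(t)]\,Y_j,\qquad Y_j(0)=0.
$$

*If $y_j<\eta_c$ on a bounded interval $[0,b)$, then on $[0,b]$*

$$
|y_j-Y_j|\le N\Big(\mu+\frac{\beta}{\epsilon_c}\Big),\qquad\text{where } N=D\max_k\sum_i z_{ik}(0)(1+\alpha Ea_i).
$$

**Proof.** The weights of neuron $j$ are constant on $[0,b]$, so $h_{ij}=h_{ij}(0)$ there by property 4.1. Hence $\tau_{ij}(t)=\tau_{ij}^*(1-e^{-t/\beta})$, which gives

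$$
|v_{ij}(t)-a_ie^{-\alpha\tau_{ij}^*}|\le\mu+\alpha Ea_ie^{-t/\beta}, \tag{4.6}
$$

and therefore $|T_j(t)-T_j^*|\le N(\mu+e^{-t/\beta})$. On $[0,b)$, the difference $d=y_j-Y_j$ satisfies

$$
\epsilon_c\dot d=-(1+T_j+c_j)\,d+(1-Y_j)(T_j-T_j^*),\qquad d(0)=0.
$$

Since $T_j+c_j\ge0$ and $0\le Y_j\le1$, variation of constants yields

$$
|d(t)|\le\frac N{\epsilon_c}\int_0^te^{-(t-s)/\epsilon_c}\big(\mu+e^{-s/\beta}\big)\,ds\le N\Big(\mu+\frac\beta{\epsilon_c}\Big).\qquad\square
$$

Let $S=\{i:h_{iJ}(0)=1\}$ be the set of initially matched connections of the candidate.

**Lemma 2.** *Persistence of matches: If $\mu$ is sufficiently small, then for all $\epsilon_c,\beta,\delta$ and all $t\ge0$, we have $h_{iJ}(t)=1$ for $i\in S$, and $T_J(t)>T_{\min}$.*

**Proof.** By condition 4.2, we can fix $\lambda$ with $\theta<\lambda<L/(L+m-1)$ and $D\lambda a_i>T_{\min}$ for all $i$. For $i\in S$, let $\zeta_i=\min\{z_{iJ}(0),\lambda\}\ge\theta$, and consider the closed, half-infinite rectangle

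$$
R_i=V_i\times[\zeta_i,\infty),\qquad V_i=\Big[\sup_{t\ge0}u_i(t)-\sigma,\ \inf_{t\ge0}u_i(t)+\sigma\Big].
$$

The pair $(w_{Ji},z_{iJ})$ starts in $R_i$ by property 4.1, and $h_{iJ}=1$ whenever the pair is in $R_i$. Since $2\mu<\sigma$, the signal $u_i(t)$ lies in the interior of $V_i$ for all $t\ge0$.

Suppose the pair is in $R_i$ throughout $[0,b]$. Then $\tau_{iJ}(b)=0$. If $y_J(b)<\eta_c$, the pair is constant just after $b$. Otherwise, at time $b$,

$$
\gamma\dot w_{Ji}=u_i-w_{Ji},\qquad \delta\dot z_{iJ}\ge L-(L+m-1)z_{iJ},
$$

so the velocity points strictly inward across any side of $R_i$ on which the pair lies. In both cases the pair remains in $R_i$ beyond time $b$. As $R_i$ is closed, the pair never leaves it.

It follows that $T_J(t)\ge D\sum_{i\in S}\zeta_i(a_i-\mu)$, so it is enough to check that $D\sum_{i\in S}\zeta_ia_i>T_{\min}$. If some $\zeta_i$ equals $\lambda$, that term alone suffices. If none does, the sum is

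$$
D\sum_{i\in S}z_{iJ}(0)a_i\ge T_J^*-DMe^{-\alpha E}>T_{\min}.\qquad\square
$$

**Lemma 3.** *Winner-take-all: There are $\kappa,s_*>0$ such that parts i and ii hold for every $\delta$, provided $\mu$ is sufficiently small and $\beta\le\kappa\epsilon_c$.*

**Proof.** Let

$$
\phi_j(s)=\frac{T_j^*}{1+T_j^*}\big(1-e^{-(1+T_j^*)s}\big).
$$

Both factors increase with $T_j^*$, so $\phi_j(s)<\phi_J(s)$ for $j\ne J$ and $s>0$. By condition 4.3, the increasing function $\phi_J$ crosses $\eta_c$. Take $s_*$ slightly beyond the crossing. By condition 4.4, there is then $r>0$ with

$$
\phi_J(s_*)>\eta_c+r,\qquad \max\Big\{\phi_j(s_*),\frac{T_j^*}{1+T_j^*+C}\Big\}<\eta_c-r\quad(j\ne J). \tag{4.7}
$$

Set $\kappa=r/(2N)$ and require $\mu\le\kappa$. The error in lemma 1 is now at most $r$.

Let $\Gamma>0$ be the first time that any neuron reaches $\eta_c$, and let $t^*\ge\Gamma$ be the first time that a neuron other than $J$ does so. A time that does not exist is taken to be $\infty$. Up to time $\Gamma$ there is no inhibition, so $Y_j(t)=\phi_j(t/\epsilon_c)$ for every $j$. By lemma 1, the first inequality in 4.7 forces $\Gamma\le s_*\epsilon_c$. The second then gives $y_j(\Gamma)<\eta_c$ for $j\ne J$. Thus $y_J(\Gamma)=\eta_c$ and $t^*>\Gamma$.

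On $[\Gamma,t^*)$ we have $c_J=0$. Whenever $y_J=\eta_c$ in this interval, lemma 2 and condition 4.3 give

$$
\epsilon_c\dot y_J>-\eta_c+(1-\eta_c)(1+T_{\min})>0.
$$

Hence $y_J\ge\eta_c$ on $[\Gamma,t^*)$, and $c_j=C$ there for each $j\ne J$. So $Y_j$ moves monotonically from $\phi_j(\Gamma/\epsilon_c)$ toward $T_j^*/(1+T_j^*+C)$ and never exceeds the maximum in 4.7. If $t^*$ were finite, lemma 1 would give $y_j(t^*)<\eta_c$ for every $j\ne J$, contrary to the definition of $t^*$. Therefore $t^*=\infty$. $\square$

By lemma 3, the weights of the neurons $j\ne J$ never change, and those of $J$ change only after $\Gamma$. For $t\ge\Gamma$, equation 3.3 gives

$$
w_{Ji}(t)=w_{Ji}(0)+\frac1\gamma\int_\Gamma^te^{-(t-s)/\gamma}\,[v_{iJ}(s)-w_{Ji}(0)]\,ds. \tag{4.8}
$$

**Lemma 4.** *Persistence of mismatches: In the setting of lemma 3, there is $\delta_0(\epsilon_p,\epsilon_c)>0$ such that $h_{iJ}(t)=0$ for all $i\notin S$ and $t\ge0$ whenever $\delta<\delta_0$.*

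**Proof.** While $h_{iJ}=0$, we have $\delta\dot z_{iJ}\le-f_c(y_J)z_{iJ}\le0$. So once $z_{iJ}$ is below $\theta$, it stays below $\theta$ and $h_{iJ}$ stays zero.

It remains to treat $i\notin S$ with $z_{iJ}(0)\ge\theta$. By property 4.1, the function $|u_i(t)-w_{Ji}(0)|-\sigma$ has a positive minimum $g$ on $[0,s_*\epsilon_c+1]$. This minimum does not depend on $\beta$ or $\delta$. By equation 4.8, $|w_{Ji}(t)-w_{Ji}(0)|\le W(t-\Gamma)$ for $t\ge\Gamma$, where $W=(2a_i+|w_{Ji}(0)|)/\gamma$. Hence $h_{iJ}=0$ on $[0,\Gamma+Q]$, where $Q=\min\{1,g/(2W)\}$. Consequently

$$
z_{iJ}(\Gamma+Q)\le z_{iJ}(0)e^{-Q/\delta}.
$$

Choose $\delta_0$ so that the right side is below $\theta$ for all such $i$ and all $\delta<\delta_0$. $\square$

Part iii now follows from property 4.1 for $j\ne J$, and from lemmas 2 and 4 for $j=J$. For $t\ge\Gamma$, equation 3.4 therefore becomes

$$
\delta\dot z_{iJ}=
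\begin{cases}
L-(L+l_i)z_{iJ}, & i\in S,\\
-(1+l_i)z_{iJ}, & i\notin S,
\end{cases} \tag{4.9}
$$

which gives the limit of $z_{iJ}$. Part iii also makes estimate 4.6 valid for all $t\ge0$. Since $u_i(t)\to a_i$ and $\tau_{iJ}(t)\to\tau_{iJ}^*$, we have $v_{iJ}(t)\to a_ie^{-\alpha\tau_{iJ}^*}$, and by equation 4.8, $w_{Ji}$ has the same limit. This proves part iv and completes the proof of theorem 1.

## 5 Proof of Theorem 2

Part v follows from $0<\Gamma\le s_*\epsilon_c$. Equation 4.9 then acts for at least half a unit of time before $t=1$, which gives the limit of $z_{iJ}(1)$ as $\delta\to0$. With $q_\Gamma=1-e^{-(1-\Gamma)/\gamma}$, estimate 4.6 and equation 4.8 give

$$
\big|w_{Ji}(1)-(1-q_\Gamma)w_{Ji}(0)-q_\Gamma a_ie^{-\alpha\tau_{iJ}^*}\big|\le\mu+\alpha Ea_i\beta/\gamma.
$$

As $\epsilon_p,\epsilon_c\to0$ subject to condition 4.5, the numbers $\mu$, $\beta$, and $\Gamma$ tend to zero. This proves part vi.

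For $j\ne J$, the weights are constant, and hence so is $D_j$. Lemma 2 gives $S\subseteq D_J(t)$ for all $t$. For $i\notin S$, the weight $z_{iJ}$ is nonincreasing, and $z_{iJ}(1)\le z_{iJ}(0)e^{-1/(2\delta)}$. Thus $D_J(t)$ is nonincreasing, and for small $\delta$ it equals $S$ for all $t\ge1$. This proves part vii.

## 6 Conclusion

The proof assigns a separate role to each time constant. A small $\epsilon_p$ makes the input nearly stationary, and under condition 4.2 this alone preserves the matches of the candidate. A small ratio $\beta/\epsilon_c$ lets the delays take effect before the competition is decided. A small $\delta$ removes a mismatched connection before its template can drift toward the input, but it has no role in selecting or sustaining the winner. Smallness of $\epsilon_c$ itself is needed only for the finite-time statements of theorem 2.

The argument uses the binary similarity measure in equation 3.5. It does not cover the graded measures proposed at the end of Wu et al. (2011).

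## Appendix A: Existence and Uniqueness of the Solution

The theorems apply to every solution. We check here that, under the hypotheses of theorem 1 and condition 4.5, there is exactly one.

Form a reduced system by replacing $h_{ij}$ with $h_{ij}(0)$, $f_c(y_j)$ with $0$ for $j\ne J$, and $f_c(y_J)$ with $\mathbf 1\{t\ge\Gamma\}$, where $\Gamma$ is the first time that $y_J$ reaches $\eta_c$. This system has a unique solution. It is found by solving scalar linear equations for the delays, the weights, and the activations in that order, first before $\Gamma$ and then after it. By theorem 1, every solution of the full system solves the reduced one, which proves uniqueness.

For existence, we verify that the substituted values are the true ones along the reduced solution:

- The calculation in lemma 1 applies to $J$ up to time $\Gamma$, and to each $j\ne J$ for all time with $c_j=C\,\mathbf 1\{t\ge\Gamma\}$. Inequalities 4.7 give $\Gamma\le s_*\epsilon_c$ and $y_j<\eta_c$ for $j\ne J$. Property 4.1 shows that the values $h_{ij}$ are correct for $j\ne J$.
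- For $i\in S$, the pair $(w_{Ji},z_{iJ})$ is constant before $\Gamma$ and afterward has the inward velocity computed in lemma 2. It stays in $R_i$, so equation 3.5 returns $h_{iJ}=1$, and $T_J>T_{\min}$. The threshold inequality in lemma 3 then gives $y_J\ge\eta_c$ after $\Gamma$.
- For $i\notin S$, equations 4.8 and 4.9 hold by construction. The bounds in lemma 4 show that $|u_i-w_{Ji}|>\sigma$ as long as $z_{iJ}\ge\theta$, so equation 3.5 returns $h_{iJ}=0$.

The right sides of the reduced equations are right continuous in $t$. Hence the full equations hold with right derivatives at every $t\ge0$.

## Appendix B: Examples on the Time Scales

Both examples use $f_p(x)=x$, $n=2$, $J=1$, and

$$
D=L=\gamma=1,\quad C=5,\quad \sigma=\tfrac12,\quad \eta_c=\tfrac15,\quad \theta=T_{\min}=e^{-\alpha E}=\tfrac14.
$$

In both, $T_2^*=1/4$. So $(1+T_2^*)/(2+T_2^*+C)=5/29<\eta_c$, as the original theorem requires.

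**Example 1: The ratio $\beta/\epsilon_c$ must be bounded.** Take $m=1$, $I_1=1$, and

$$
z_{11}(0)=\tfrac12,\quad w_{11}(0)=1,\quad z_{12}(0)=1,\quad w_{21}(0)=0.
$$

Then $T_1^*=M=1/2$, and conditions 4.2 to 4.4 hold. Suppose $\epsilon_p$ and $\epsilon_c/\beta$ are so small that $(1-\mu)e^{-\alpha E\epsilon_c/\beta}\ge0.9$. Since $\tau_{12}(t)\le Et/\beta$, we have $T_1\le0.5$ and $T_2\ge0.9$ as long as $t\le\epsilon_c$ and neither neuron has fired. During this time,

$$
\epsilon_c\dot y_1\le0.5,\qquad \epsilon_c\dot y_2\ge-0.2+0.8\times0.9=0.52.
$$

So neuron 2 fires first, and part i fails for every $\delta$. Wu et al. (2011, Figure 5) observed this effect numerically.

**Example 2: The bound on $\delta$ must depend on $\epsilon_p$.** Add a second input neuron to example 1, with

$$
I_2=1,\quad z_{21}(0)=\tfrac12,\quad w_{12}(0)=\tfrac32,\quad z_{22}(0)=w_{22}(0)=0.
$$

Since $u_2<1$, we have $h_{21}(0)=0$. Now $T_1^*=5/8$ and $M=1$, and conditions 4.2 to 4.4 again hold.

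Suppose parts ii and iii are true. Then $z_{21}(t)=\frac12e^{-2(t-\Gamma)/\delta}\ge\theta$ on $[\Gamma,\Gamma+\ell]$, where $\ell=\frac12\delta\ln2$. So the excess $w_{12}-u_2-\sigma$ must stay positive on this interval. At time $\Gamma$ it is at most $\mu$. Because $u_2$ increases and $v_{21}\le u_2$, equation 3.3 shows that the excess decreases at a rate of at least $\sigma$. Hence $\mu>\sigma\ell$. For fixed $\delta$, this is false once $\epsilon_p$ is small enough.
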